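# Causal Discovery from Two Repetitions per Experiment in Arbitrary Acyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the direct causes of a response from many experiments, each of which shifts the covariates by an unobserved random vector. Hoffmann (2021) showed that if the shifts are isotropic Gaussian and every experiment is conducted twice, then the method DPOLS finds the parents of the response asymptotically in linear Gaussian models with hidden variables. We prove that the same data suffice in every acyclic structural causal model. The mechanisms may be arbitrary measurable functions, and hidden variables of any dimension may enter all of them non-additively. We assume neither faithfulness, monotonicity, smoothness nor completeness. Our method, RSI, almost surely selects exactly the direct causes from some point on, and it controls the probability of any false selection at all sample sizes simultaneously. For an unknown shift distribution with a positive density and light tails, three repetitions identify the direct causes, and four allow exact recovery if the density is regular. Counterexamples show that one repetition is too few, that unpaired data are insufficient, and that a condition on the tails is needed.

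## Contributions from others

The design with two sets of experiments linked by common shifts is from Hoffmann (2021), who attributes it and DPOLS to Jonas Peters and Niklas Pfister. Using other observations from the same experiment to remove noise is the idea behind jackknife instrumental variables (Angrist et al., 1999). Recovering a latent variable from two additive measurements goes back to Kotlarski (1967), and Evdokimov and White (2012) use light tails and analyticity in that problem. The one-dimensional case of Proposition 6 is standard; see D'Haultfœuille (2011) for related results. Proposition 4 is a version of special regressor weighting (Lewbel, 2007). Peters and Bühlmann (2014) showed that equal variances can reveal a causal order. Proposition 11 adapts results on finite mixtures by Vandermeulen and Scott (2019), and the selection rule in Appendix A is in the spirit of Dembo and Peres (1994).

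## 1 Introduction

Data from several environments can reveal the causes of a response even when we don't know what was done in each environment (Peters et al., 2016). Hoffmann (2021) considers $K$ environments in which the covariates receive unobserved mean shifts $W^k\sim\mathcal N(0,\sigma^2I_d)$, and in which each experiment is conducted twice. The main guarantee, Proposition 26 there, concerns linear Gaussian models: the $i$'th DPOLS coefficient converges to 0 almost surely for $K\to\infty$ exactly when $X_i$ is not a parent of $Y$.

Later work on many small experiments has relaxed this model. Schur et al. (2026) allow unpaired data, general instruments and sparse effects, but keep a linear response. Bibaut et al. (2024) allow a nonlinear response with additive confounding, and estimate the minimum norm solution of a conditional moment equation. When confounding is non-additive, such equations can point to the wrong variable (Example 5).

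Results that allow non-additive confounding need other assumptions. Imbens and Newey (2009) and Holovchak et al. (2025) use an observed instrument and monotonicity in the disturbances. Kasy (2014) considers unrestricted disturbances, again with an observed instrument; see also the correction by Hoderlein et al. (2017). Schennach et al. (2012) obtain weighted averages of marginal effects from proxies of an unobserved instrument. Hu and Schennach (2008) recover a general latent variable from three measurements by assuming that certain operators are injective. Guo et al. (2023) learn graphs from two observations per environment, but exclude hidden confounding.

In this paper we keep Hoffmann's experimental design and remove every assumption on the form of the mechanisms and on the distribution of the noise and hidden variables. Our main result, Theorem 10, also strengthens the conclusion. It provides a selected set that is eventually exactly right, a finite-sample bound on false selections, and the same guarantees for total effects. Hoffmann leaves open both the number of variables to select and the question of significance.

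The proof rests on two facts. First, acyclicity and light-tailed shifts imply the completeness condition that is usually assumed (Proposition 6). Second, the distribution of two repetitions determines what we would see if the shifts were centred at any other point, even though the causal order is unknown (Proposition 8). Summing over a lattice of centres then turns shift interventions into hard interventions.

## 2 Causal models

### 2.1 Shifted SCMs

Write $[d]=\{1,\dots,d\}$ and let $e_j$ be the $j$'th unit vector. For $S\subseteq[d]$ we identify $\mathbb R^S$ with the vectors that vanish outside $S$.

**Definition 1.** A *shifted structural causal model (SCM)* over $Z=(X_1,\dots,X_d,Y)$ consists of assignments

$$X_j:=f_j(\mathrm{PA}_j,U)+W_j\quad(j\in[d]),\qquad Y:=f_Y(\mathrm{PA}_Y,U),$$

with measurable real functions $f_j,f_Y$ and an acyclic graph over $Z$. The random element $U$ collects all hidden variables and noise variables, and it is independent of the *mean shift* $W$. We write $Z(w,u)$ for the solution and $P_w$ for the distribution of $Z(w,U)$. An environment with $n$ *repetitions* yields $Z(W,U^1),\dots,Z(W,U^n)$, where the $U^r$ are independent copies of $U$, independent of $W$. Environments are iid, and $W$ is never observed.

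Covariates may be descendants of $Y$. The shifts need not be reproduced exactly, since independent errors in each repetition can be absorbed in $U$.

Fix a causal order, and let $\prec$ be its restriction to the covariates. Substituting the assignments into each other gives measurable functions $G_j$ with

$$X_j(w,u)=w_j+G_j\big((w_l)_{l\prec j},u\big).\tag{1}$$

We call a map of $w$ of this form *unit triangular*. Such a map has a measurable inverse, obtained by solving for one coordinate at a time. It preserves Lebesgue measure, as we see by integrating over the last coordinate first.

### 2.2 Direct causes

For nonempty $S\subseteq[d]$ and $x\in\mathbb R^S$, let $\kappa_S(x,\cdot)$ be the distribution of $Y$ under $do(X_S:=x)$, where the other covariates keep their random shifts. Let $F_S(\cdot\mid x)$ be its distribution function. We omit $S$ when $S=[d]$. Thus $\kappa(x,\cdot)$ is the distribution of $f_Y(x,U)$, which is the same with and without shifts.

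**Definition 2.** For $i\in S$, we say that $X_i$ *affects $Y$ within $S$* if, for some $b\in\mathbb R$, we have $\kappa_S(x+be_i,\cdot)\ne\kappa_S(x,\cdot)$ on a set of $x$ of positive Lebesgue measure. For $S=[d]$ we then call $X_i$ a *direct cause*, and for $S=\{i\}$ we say that $X_i$ has a *total effect*. The size of the effect is

$$\theta_{i,S}:=\sup_{B,b,y}\ \frac1{|B|}\int_B\big(F_S(y\mid x)-F_S(y\mid x+be_i)\big)\,dx\in[0,1].$$

Here $b$ and $y$ are rational, and $B\subseteq\mathbb R^S$ is a bounded half-open box with rational corners and volume $|B|>0$. We put $\theta_i:=\theta_{i,[d]}$.

We take the assignments to be structurally minimal, so $X_i$ is a parent of $Y$ when $P(f_Y(x+be_i,U)\neq f_Y(x,U))>0$ for some $x$ and $b$.

**Proposition 3.**

*(i) We have $\theta_{i,S}>0$ if and only if $X_i$ affects $Y$ within $S$.*

*(ii) Every direct cause is a parent of $Y$, and every covariate with a total effect is an ancestor of $Y$.*

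*(iii) Suppose that $f_Y(x,u)=\phi(x,\varepsilon(u))$, where $\varepsilon$ is real-valued and $\phi$ is continuous in its first argument and nondecreasing in its second. Then every parent is a direct cause.*

*Proof.* (i) If there is no effect, all integrals in Definition 2 vanish. Conversely, let $\theta_{i,S}=0$. Replacing $(B,b)$ by $(B+be_i,-b)$ changes the sign of the integral, so all the integrals vanish. They are continuous in $b$, so they vanish for all real $b$. Hence, for each $b$, the integrand is zero for almost all $x$ and all rational $y$.

(ii) This is immediate from the assignments.

(iii) Suppose that $X_i$ is not a direct cause. Since $x\mapsto\kappa(x,\cdot)$ is weakly continuous, $\phi(x,\varepsilon)$ and $\phi(x+be_i,\varepsilon)$ have the same distribution for all $x$ and $b$. For each rational $y$, the events $\{\phi(x,\varepsilon)\le y\}$ and $\{\phi(x+be_i,\varepsilon)\le y\}$ are nested and have the same probability. The two variables are therefore equal almost surely. ∎

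Part (iii) covers linear, additive, post-nonlinear and location-scale responses, however the covariates are generated and confounded. In general the distinction between parents and direct causes is unavoidable. If $N$ is symmetric noise that enters no other assignment, then no experiment separates $Y:=N$ from $Y:=(-1)^{1\{X_1>0\}}N$.

### 2.3 From shift interventions to hard interventions

For Borel sets $B\subseteq\mathbb R^S$ and $J\subseteq\mathbb R$, put

$$[B,J]:=\{(x,y):x_S\in B,\ y\in J\},\qquad \nu_S(B,J):=\int_B\kappa_S(x,J)\,dx.$$

**Proposition 4.** *In every shifted SCM,*

$$\nu_S(B,J)=E\int_{\mathbb R^S}P_{(w_S,W_{-S})}([B,J])\,dw_S .$$

*Proof.* Fix $(w_{-S},u)$, and let $Y^{do}(x)$ be the resulting response under $do(X_S:=x)$. The vector $Z(w,u)$ solves the intervened assignments with $x=X_S(w,u)$, so $Y(w,u)=Y^{do}(X_S(w,u))$. By (1), the map $w_S\mapsto X_S(w,u)$ is unit triangular. Changing variables gives

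$$\int 1\{Z(w,u)\in[B,J]\}\,dw_S=\int_B1\{Y^{do}(x)\in J\}\,dx .$$

Now take the expectation over $(W_{-S},U)$. ∎

## 3 Causal discovery from two repetitions

Throughout this section we are in Hoffmann's *alltargets* setting, so $W\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$ unknown. We observe two repetitions $(Z^k,\widetilde Z^k)$ in each of $K$ environments. They may come from two separate sets of experiments, or they may be two different rows of a single data set. The section therefore covers Hoffmann's Problem B, and also Problem C when each environment has at least two rows.

### 3.1 Why is DPOLS not enough?

**Example 5.** Let $H,N_1,N_2,N_Y$ be independent standard Gaussians, and let

$$X_1:=H+N_1+W_1,\qquad X_2:=HX_1+N_2+W_2,\qquad Y:=HX_2+N_Y .$$

Here $\kappa(x,\cdot)=\mathcal N(0,1+x_2^2)$, so $X_2$ is the only direct cause and the only observed parent. However,

$$E(X_1\mid W)=W_1,\qquad E(X_2\mid W)=1+W_2,\qquad E(Y\mid W)=W_1 .$$

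By the strong law of large numbers, the DPOLS estimator $(\mathbf X^t\widetilde{\mathbf X})^{-1}\mathbf X^t\widetilde{\mathbf Y}$ converges to $(1,0)^t$. It selects the non-parent and discards the parent. Passing to the nonparametric equation $E(Y-h(X)\mid W)=0$ does not expose the mistake, since $h(x)=x_1$ solves it exactly.

### 3.2 Population case

A *rational box* is a product of intervals $(l,u]\cap\mathbb R$ with $l<u$ in $\mathbb Q\cup\{\pm\infty\}$. A finite signed measure $\lambda$ is *light-tailed* if $\int e^{c|w|}\,d|\lambda|<\infty$ for some $c>0$. We first show that triangular systems are always complete.

**Proposition 6** (Automatic completeness)**.** *Let $\xi_j(w)=w_j+G_j(w_1,\dots,w_{j-1},V)$ for $j\in[m]$, where the $G_j$ are measurable and $V$ is any random element. Let $\gamma$ be a light-tailed distribution on $\mathbb R^m$. Then the functions $w\mapsto P(\xi(w)\in A)$, with $A$ a rational box, span a dense subspace of $L^2(\gamma)$.*

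*Proof.* Let $g$ be orthogonal to all these functions. The measure $\lambda=g\cdot\gamma$ is light-tailed by Cauchy–Schwarz. The signed measure $\int P(\xi(w)\in\cdot)\,\lambda(dw)$ vanishes on all rational boxes and is therefore zero. Hence

$$\int Ee^{\mathrm i t\cdot\xi(w)}\,\lambda(dw)=0\quad\text{for all }t\in\mathbb R^m.\tag{2}$$

We show by induction on $m$ that every light-tailed $\lambda$ satisfying (2) is zero. For $m=0$ the measure is a single number, and (2) says that this number is zero.

For $m\geq1$, write $w=(z,s)$ and $t=(t',\tau)$ with $s,\tau\in\mathbb R$. Define

$$\psi(z;t',\tau):=E\exp\big(\mathrm i t'\cdot\xi_{<m}(z)+\mathrm i\tau G_m(z,V)\big),\qquad \lambda_r(D):=\int_{D\times\mathbb R}s^r\,\lambda(dz,ds).$$

The function $\psi$ is bounded by 1 and continuous in $\tau$, and every $\lambda_r$ is light-tailed. Equation (2) reads $\int e^{\mathrm i\tau s}\psi\,d\lambda=0$.

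Let $r\ge0$, and suppose that $\lambda_k=0$ for all $k<r$. Since $\psi$ doesn't depend on $s$, we have $\int s^k\psi\,d\lambda=0$ for $k<r$. Thus, for $\tau\ne0$,

$$\int\frac{e^{\mathrm i\tau s}-\sum_{k<r}(\mathrm i\tau s)^k/k!}{(\mathrm i\tau)^r}\ \psi(z;t',\tau)\,\lambda(dz,ds)=0 .$$

The fraction is bounded by $|s|^r/r!$ and tends to $s^r/r!$ for $\tau\to0$. Dominated convergence gives $\int\psi(z;t',0)\,\lambda_r(dz)=0$ for all $t'$. This is (2) in dimension $m-1$, so $\lambda_r=0$.

It follows that $\lambda_r=0$ for all $r$. For each $t'$, the function $\tau\mapsto\int e^{\mathrm i t'\cdot z+\mathrm i\tau s}\,d\lambda$ is analytic in a strip around the real line, and all its derivatives at 0 vanish. So the Fourier transform of $\lambda$ is zero. ∎

Next we show that the variance of the shifts can be read off from two repetitions. Put

$$\varphi_j(s):=Ee^{\mathrm i sX_j},\qquad \chi_j(s):=E\cos\big(s(X_j-\widetilde X_j)\big).$$

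**Proposition 7.** *For all $j$ and $s$ we have $\chi_j(s)\ge e^{\sigma^2s^2}|\varphi_j(s)|^2$, with equality if $j$ is first in the order $\prec$.*

*Proof.* By (1), $E(e^{\mathrm isX_j}\mid W)=e^{\mathrm isW_j}\psi$, where $\psi$ is a function of $(W_l)_{l\prec j}$. Thus $|\varphi_j(s)|^2=e^{-\sigma^2s^2}|E\psi|^2$. Since $X$ and $\widetilde X$ are iid given $W$, we also have $\chi_j(s)=E|\psi|^2$. Finally, $E|\psi|^2\ge|E\psi|^2$, and $\psi$ is constant if $j$ is first. ∎

Let $\mathcal A$ be the set of rational boxes in $\mathbb R^{d+1}$, and let $\mathcal A(S)$ consist of those that restrict only coordinates $x_j$ with $j\in S$. In the real space $L^2(\mathcal N(0,\sigma^2I_d))$, consider the functions

$$v_A(w):=P_w(A),\qquad g_a(w):=\exp\big((a\cdot w-|a|^2/2)/\sigma^2\big).$$

We have $\|g_a\|^2=e^{|a|^2/\sigma^2}$. The $g_a$ with $a\in\mathbb Q^d$ span a dense subspace, by continuity and uniqueness of Laplace transforms. The data allow us to estimate

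$$C(A,A'):=P(Z\in A,\widetilde Z\in A')=\langle v_A,v_{A'}\rangle .$$

What we want is the probability of $A$ when the shifts are recentred at $a$, that is,

$$q(a,A):=Ev_A(W+a)=\langle v_A,g_a\rangle .$$

The following proposition is the central step. The ordering in it is not assumed to be a causal order.

**Proposition 8** (Rigidity)**.** *The function $q$ is the only function $p:\mathbb Q^d\times\mathcal A\to[0,1]$ with the following three properties.*

*(N) $p(a,\mathbb R^{d+1})=1$ for all $a$.*

*(T) There is an ordering $\prec'$ of $[d]$ such that $p(a+be_j,A+be_j)=p(a,A)$ for all $a$, all $j$, all $b\in\mathbb Q$ and all $A\in\mathcal A(\{l:l\preceq'j\})$.*

*(B) For all $a$ and all finitely supported real families $(c_A)$,*

$$\Big(\sum_Ac_A\,p(a,A)\Big)^2\le e^{|a|^2/\sigma^2}\sum_{A,A'}c_Ac_{A'}\,C(A,A').$$

*Proof.* The function $q$ clearly satisfies (N). It satisfies (T) for the order $\prec$ by (1), and it satisfies (B) by Cauchy–Schwarz.

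Now let $p$ have the three properties. By (B), the map $\sum c_Av_A\mapsto\sum c_A\,p(a,A)$ is a well-defined linear functional of norm at most $\|g_a\|$. So there are functions $h_a$ with

$$p(a,A)=\langle v_A,h_a\rangle\ \text{ for all }A\in\mathcal A,\qquad\|h_a\|\le\|g_a\|.\tag{3}$$

Call $S\subseteq[d]$ *closed* if $q(a,A)=q(a_S,A)$ for all $a\in\mathbb Q^d$ and $A\in\mathcal A(S)$. We will prove that

$$h_a=g_a\quad\text{whenever }S\text{ is closed and }a\in\mathbb Q^S.\tag{4}$$

Since $[d]$ is closed, this gives $p=q$.

*Step 1: If $S$ is closed, $a\in\mathbb Q^S$, and $p(a,A)=q(a,A)$ for all $A\in\mathcal A(S)$, then $h_a=g_a$.*

Let $\Pi$ denote conditional expectation given $W_S$. For $A\in\mathcal A(S)$ and $a'\in\mathbb Q^d$ we have $\Pi g_{a'}=g_{a'_S}$, and so

$$\langle v_A-\Pi v_A,g_{a'}\rangle=q(a',A)-q(a'_S,A)=0.$$

Hence $v_A=\Pi v_A$. Apply Proposition 6 to $X_S$ as a function of $w_S$, with $V=(U,W_{-S})$. It shows that these $v_A$ span a dense subspace of the range of $\Pi$. By assumption $h_a-g_a$ is orthogonal to all of them, so $\Pi h_a=\Pi g_a=g_a$. Then $\|h_a\|^2=\|g_a\|^2+\|h_a-g_a\|^2$, and (3) forces $h_a=g_a$.

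*Step 2: Proof of (4) by induction on $|S|$.*

For $S=\emptyset$, use Step 1 and (N). Let $S$ be closed and nonempty. Call $l\in S$ *terminal* if

$$q(a+be_l,A+be_l)=q(a,A)\quad\text{for all }a\in\mathbb Q^S,\ b\in\mathbb Q,\ A\in\mathcal A(S).$$

If $l$ is terminal, then $S\setminus\{l\}$ is closed. Indeed, a box $A\in\mathcal A(S\setminus\{l\})$ is invariant under translation along $e_l$, so $q(a,A)=q(a_S,A)=q(a_{S\setminus\{l\}},A)$. The induction hypothesis then gives

$$p(a,A)=q(a,A)\quad\text{for all }a\in\mathbb Q^{S\setminus\{l\}}\text{ and all }A\in\mathcal A.\tag{5}$$

Note that (5) includes boxes that restrict $x_l$.

Let $j$ be the last element of $S$ under $\prec$, and let $l$ be the last element of $S$ under $\prec'$. By (1), $j$ is terminal. We claim that $l$ is terminal too. Assume $l\ne j$, take $a\in\mathbb Q^S$ and $A\in\mathcal A(S)$, and put $a^\circ=a-a_je_j$ and $A^\circ=A-a_je_j$. Then

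$$\begin{aligned}q(a+be_l,A+be_l)&=q(a^\circ+be_l,A^\circ+be_l)=p(a^\circ+be_l,A^\circ+be_l)\\&=p(a^\circ,A^\circ)=q(a^\circ,A^\circ)=q(a,A).\end{aligned}$$

The first and last equalities hold because $j$ is terminal. The second and fourth are (5) for $j$, and the third is (T). This proves the claim.

We may therefore use (5) for $l$. For $a\in\mathbb Q^S$ and $A\in\mathcal A(S)$, property (T), equation (5) and terminality of $l$ give

$$p(a,A)=p(a-a_le_l,A-a_le_l)=q(a-a_le_l,A-a_le_l)=q(a,A).$$

Step 1 completes the induction. ∎

### 3.3 Finite data case: RSI (Recentred Shift Interventions)

The method imposes finitely many of the constraints in Proposition 8, with a margin for sampling error. Fix a level $\alpha\in(0,1)$ and enumerations of $\mathcal A$ and $\mathbb Q^d$. Let $\mathcal A_K$ consist of the first $m_K:=\lceil K^{1/3}\rceil$ boxes and $D_K$ of the first $K$ points. Put

$$\epsilon_K:=\sqrt{\frac2K\log\frac{8d\,m_K^2K(K+1)}{\alpha}},$$

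and note that $m_K\epsilon_K\to0$. Let $\hat\varphi_j$ and $\hat\chi_j$ be the sample versions of $\varphi_j$ and $\chi_j$. Let $\hat C$ be the symmetrized sample version of the matrix $(C(A,A'))_{A,A'\in\mathcal A_K}$. RSI consists of four steps.

1. With $\log_+x:=\log\max(x,1)$, compute
$$\hat\sigma^2:=\max_{s\in\{1,1/2,\dots,1/m_K\}}\ \frac1{s^2}\log_+\min_j\frac{\hat\chi_j(s)-\epsilon_K}{(|\hat\varphi_j(s)|+2\epsilon_K)^2}.$$

2. Let $\mathcal F_K$ be the set of arrays $p\in[0,1]^{D_K\times\mathcal A_K}$ that satisfy (N) and (T) wherever the entries involved are defined, and whose rows $p_a=p(a,\cdot)$ satisfy, in the positive semidefinite order,
$$p_ap_a^t\preceq e^{|a|^2/\hat\sigma^2}\big(\hat C+m_K\epsilon_KI\big).\tag{6}$$
Put $\hat q(a,A):=\min_{p\in\mathcal F_K}p(a,A)$ on $D_K\times\mathcal A_K$, and $\hat q:=0$ elsewhere.

3. For bounded rational boxes $B\subseteq\mathbb R^S$ and rational boxes $J\subseteq\mathbb R$, put
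$$\hat\nu_S(B,J):=\max_{n\in[K]}\ (n+1/\hat\sigma)^{-|S|}\sum_{a\in n^{-1}\mathbb Z^S}\hat q(a,[B,J]).$$

4. Let $\hat\theta_{i,S}$ be the maximum of 0 and the finitely many numbers
$$\frac{\hat\nu_S(B,(-\infty,y])+\hat\nu_S(B+be_i,(y,\infty))}{|B|}-1\tag{7}$$
for which both $[B,(-\infty,y]]$ and $[B+be_i,(y,\infty)]$ belong to $\mathcal A_K$. Select $\hat T_S:=\{i\in S:\hat\theta_{i,S}>0\}$.

If $\hat\sigma=0$ or $\mathcal F_K$ is empty, we set $\hat q$, $\hat\nu_S$ and $\hat\theta_{i,S}$ to 0. For each ordering, the constraints in step 2 define a compact convex set. Each value of $\hat q$ is thus obtained from $d!$ finite-dimensional convex programs.

Let $\mathcal E_K$ be the event that the following sample means are all within $\epsilon_K$ of their expectations: the entries of $\hat C$, and $\hat\chi_j(s)$, $\operatorname{Re}\hat\varphi_j(s)$ and $\operatorname{Im}\hat\varphi_j(s)$ for the values of $j$ and $s$ in step 1. These are at most $4dm_K^2$ means of $K$ iid variables in $[-1,1]$. By Hoeffding's inequality,

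$$P(\mathcal E_K^c)\le8dm_K^2\,e^{-K\epsilon_K^2/2}=\frac{\alpha}{K(K+1)}.\tag{8}$$

**Proposition 9.** *On $\mathcal E_K$ we have $\hat\sigma\le\sigma$, $\hat q\le q$ and $\hat\nu_S\le\nu_S$. If $\mathcal E_K$ holds for all large $K$, then $\hat\sigma\to\sigma$, and $\hat q\to q$ and $\hat\nu_S\to\nu_S$ pointwise.*

*Proof.* We begin with $\hat\sigma$. Let $j$ be first under $\prec$. On $\mathcal E_K$, Proposition 7 gives

$$\hat\chi_j(s)-\epsilon_K\le e^{\sigma^2s^2}|\varphi_j(s)|^2\le e^{\sigma^2s^2}(|\hat\varphi_j(s)|+2\epsilon_K)^2$$

for each $s$ in step 1, so $\hat\sigma\le\sigma$. For convergence, fix $s=1/r$ with $r\in\mathbb N$ so large that $\varphi_j(s)\ne0$ for all $j$. The minimum in step 1 then converges to $\min_j\chi_j(s)/|\varphi_j(s)|^2=e^{\sigma^2s^2}$. Hence $\liminf\hat\sigma\ge\sigma$.

We turn to $\hat q$. The remaining inequalities are trivial if $\hat\sigma=0$, so assume $\hat\sigma>0$. On $\mathcal E_K$ we have $C\preceq\hat C+m_K\epsilon_KI$ on $\mathcal A_K$ and $\hat\sigma\le\sigma$. The restriction of $q$ therefore belongs to $\mathcal F_K$, and $\hat q\le q$.

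Suppose that $\hat q(a_0,A_0)\le q(a_0,A_0)-\delta$ for some $a_0$, $A_0$ and $\delta>0$ and for infinitely many $K$. Choose corresponding minimizers $p_K\in\mathcal F_K$. There are finitely many orderings and countably many pairs $(a,A)$. Along a subsequence, the $p_K$ thus use the same ordering and converge pointwise to some $p:\mathbb Q^d\times\mathcal A\to[0,1]$. Each instance of (N), (T) and (B) involves finitely many entries. Moreover $\hat\sigma\to\sigma$, and $\hat C+m_K\epsilon_KI\to C$ entrywise. So $p$ satisfies (N), (T) and (B), while $p(a_0,A_0)<q(a_0,A_0)$. This contradicts Proposition 8.

Finally we treat $\hat\nu_S$. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Its superlevel sets are intervals, and an interval of length $\ell$ contains between $n\ell-1$ and $n\ell+1$ points of any translate of $n^{-1}\mathbb Z$. Integrating over the levels gives

$$\Big|\sum_{a\in n^{-1}\mathbb Z}\phi_\sigma(w-a)-n\Big|\le\max\phi_\sigma\le1/\sigma\quad\text{for all }w\in\mathbb R.$$

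We use this in each coordinate of $S$ and apply Proposition 4. The result is

$$(n-1/\sigma)_+^{|S|}\,\nu_S(B,J)\le\sum_{a\in n^{-1}\mathbb Z^S}q(a,[B,J])\le(n+1/\sigma)^{|S|}\,\nu_S(B,J).$$

The upper bound gives $\hat\nu_S\le\nu_S$ on $\mathcal E_K$. For each $n>1/\sigma$, the lower bound and Fatou's lemma give

$$\liminf_K\hat\nu_S(B,J)\ge\Big(\frac{n-1/\sigma}{n+1/\sigma}\Big)^{|S|}\nu_S(B,J).$$

Now let $n\to\infty$. ∎

We can now give the main guarantee. Let $T_S$ be the set of $i\in S$ such that $X_i$ affects $Y$ within $S$. In particular, $T_{[d]}$ is the set of direct causes.

**Theorem 10.** *Consider any shifted SCM in the alltargets setting, with two repetitions per environment. Then RSI has the following properties.*

*(i) For all $S$ and $i\in S$, we have $\hat\theta_{i,S}\to\theta_{i,S}$ almost surely for $K\to\infty$. In particular, $\hat\theta_{i,[d]}\to0$ almost surely if and only if $X_i$ is not a direct cause of $Y$.*

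*(ii) Almost surely, $\hat T_S=T_S$ for all $S$ and all sufficiently large $K$.*

*(iii) With probability at least $1-\alpha$, we have $\hat\theta_{i,S}\le\theta_{i,S}$ and $\hat T_S\subseteq T_S$ simultaneously for all $K\ge1$, all $S$ and all $i\in S$.*

*Proof.* We have $\nu_S(B+be_i,(y,\infty))=|B|-\int_BF_S(y\mid x+be_i)\,dx$. So if $\hat\nu_S$ is replaced by $\nu_S$ in (7), we obtain exactly the expression whose supremum is $\theta_{i,S}$. Proposition 9 therefore gives $\hat\theta_{i,S}\le\theta_{i,S}$ on $\mathcal E_K$, and Proposition 3(i) gives $\hat T_S\subseteq T_S$. The bounds in (8) sum to $\alpha$, which proves (iii).

By Borel–Cantelli, $\mathcal E_K$ holds for all large $K$ almost surely. Each triple $(B,b,y)$ is eventually included in step 4, and its value (7) converges by Proposition 9. Hence $\liminf\hat\theta_{i,S}\ge\theta_{i,S}$, which together with the upper bound proves (i).

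If $i\in T_S$, then $\hat\theta_{i,S}$ has a positive limit. If $i\notin T_S$, then $\hat\theta_{i,S}=0$ on $\mathcal E_K$. This proves (ii). ∎

By Proposition 3(iii), the direct causes in a linear model are the parents. Part (i) then gives the conclusion of Hoffmann's Proposition 26, with the RSI score in place of the DPOLS coefficient. Example 5 shows that a change of method was needed.

## 4 How much can the design be relaxed?

### 4.1 Other distributions of the mean shift

We now let $W$ have an unknown density $\gamma$, possibly with dependent coordinates. We call the model *admissible* if $\gamma$ is light-tailed and positive almost everywhere. We call it *regular of order* $L\in\mathbb N$ if $\log\gamma$ is locally Lipschitz and

$$\int e^{|w|/L}\gamma(w)\,dw\le L,\qquad|\log\gamma(w)|+|\nabla\log\gamma(w)|\le L(1+|w|)^L\quad\text{a.e.}$$

Nondegenerate Gaussians, their finite mixtures, and products of Laplace densities all give regular models. Neither condition restricts the mechanisms.

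The distribution of $n$ repetitions is $E(P_W^{\otimes n})$. We first recover the distribution of the random measure $P_W$ from it.

**Proposition 11.** *Let $P_W$ come from an admissible model, and let $P'$ be a random probability measure on $\mathbb R^{d+1}$. Then $P'$ and $P_W$ have the same distribution if one of the following holds.*

*(a) $E(P'^{\otimes3})=E(P_W^{\otimes3})$, and $P'$ also comes from an admissible model.*

*(b) $E(P'^{\otimes4})=E(P_W^{\otimes4})$.*

*Proof.* Put $v_A=P_W(A)$ and $v'_A=P'(A)$ for $A\in\mathcal A$. The two families have the same inner products. By Proposition 6, the map $v_A\mapsto v'_A$ extends to a linear isometry $\Psi$ on $L^2(\gamma)$.

Equality of third moments shows that $\Psi(v_Av_{A'})$ is the orthogonal projection of $v'_Av'_{A'}$ onto the range of $\Psi$. In case (a), Proposition 6 shows that this range contains all square integrable functions of the second model's shift. In case (b), $v'_Av'_{A'}$ has the same norm as its projection. In both cases $\Psi(v_Av_{A'})=v'_Av'_{A'}$.

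Since $v_A$ and $v'_A$ are bounded, density gives $\Psi(v_Ag)=v'_A\Psi g$ for all $g\in L^2(\gamma)$. So $\Psi$ maps every finite product of the $v_A$ to the corresponding product of the $v'_A$. It preserves expectations, because $\Psi1=1$. The two bounded families thus have the same mixed moments and hence the same joint distribution. This determines the distribution of the random measure. ∎

**Theorem 12.**

*(i) If two admissible models give the same distribution of three repetitions, then they have the same $\kappa(x,\cdot)$ for almost all $x$, and hence the same direct causes.*

*(ii) There is a single selection rule using four repetitions per environment which, in every regular model of any order, almost surely returns exactly the direct causes for all sufficiently large $K$.*

*Proof.* We prove (i) here and (ii) in Appendix A. For a probability measure $Q$ on $\mathbb R^{d+1}$, let $\mu_j(Q)$ be the unique root $r$ of $\int\arctan(x_j-r)\,dQ=0$. The map $\mu=(\mu_1,\dots,\mu_d)$ is weakly continuous and commutes with translations of $x$. By (1), the map $\Phi(w):=\mu(P_w)$ has the form

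$$\Phi_j(w)=w_j+c_j\big((w_l)_{l\prec j}\big),\tag{9}$$

so it is unit triangular. Hence $\mu(P_W)$ has density $\pi=\gamma\circ\Phi^{-1}$, and $\pi(\mu(P_W))=\gamma(W)$. Proposition 4 now gives

$$\nu(B,J)=\int P_w([B,J])\,dw=E\,\frac{P_W([B,J])}{\pi(\mu(P_W))}.$$

The right-hand side depends only on the distribution of $P_W$, which is identified by Proposition 11(a). ∎

### 4.2 What cannot be dropped

**Proposition 13.** *In each of the following situations there are two shifted SCMs with $d=1$ and the same data distribution, such that $X$ is a direct cause in exactly one of them.*

*(i) The alltargets setting with one repetition per environment, even if $\sigma$ is known.*

*(ii) The alltargets setting with any number of unpaired repetitions, each revealing only $X$ or only $Y$, even if $W$ is observed.*

*(iii) Any fixed number of repetitions, if the shift density is only required to be positive almost everywhere.*

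*Proof.* In all cases $X:=H+W$. Let $N$ be standard Gaussian and independent of $H$.

(i) Let $\sigma=1$ and $H\sim\mathcal N(0,1)$. Compare $Y:=H+N$ with $Y:=X/2+\sqrt{3/2}\,N$. In both models $(X,Y)$ is centred Gaussian with variances 2 and covariance 1.

(ii) Let $H$ be uniform on $(0,2\pi)$. Compare $Y:=\cos H+N$ with $Y:=\cos X+N$. Given any value of $W$, the two models have the same distribution of $X$ and the same distribution of $Y$.

(iii) See Appendix B. ∎

## 5 Discussion

Two repetitions of each alltargets experiment are necessary and sufficient for finding the direct causes of a response in an arbitrary acyclic model with hidden confounding. The argument gives more than the set of causes, since Proposition 9 consistently estimates the interventional distributions $\kappa_S$ averaged over boxes. For unpaired data the picture is different. Proposition 13(ii) shows that some restriction on the model, such as the linearity used by Schur et al. (2026), is then unavoidable.

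Our guarantees concern what can be learned, and they say little about the cost. RSI searches over $d!$ orderings, the rule in Appendix A is not constructive, and we prove no rate of convergence. When the response is known to be linear, DPOLS and its successors are likely to need far fewer experiments. We also don't know whether two repetitions suffice in Theorem 12. Finally, like Hoffmann, we assume that the shifts act neither on the hidden confounders nor directly on the response.

## Appendix A Exact recovery from four repetitions

Here we prove Theorem 12(ii). Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and let $(\xi,\eta)$ be standard Gaussian in $\mathbb R^d\times\mathbb R$. For a model $M$, define

$$k_M(x,s):=\int\phi(x-x')\int e^{\mathrm isy}\,\kappa(x',dy)\,dx',\qquad \rho_i(M):=E\big|k_M(\xi,\eta)-k_M(\xi-\xi_ie_i,\eta)\big| .$$

The function $k_M$ is continuous and bounded by 1, and Gaussian convolution is injective on bounded functions. So $\rho_i(M)>0$ exactly when $X_i$ is a direct cause.

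**Proposition 14.** *Let $M,M_1,M_2,\dots$ be regular of the same order $L$. If the distribution of four repetitions under $M_n$ converges weakly to that under $M$, then $\rho_i(M_n)\to\rho_i(M)$.*

*Proof.* We mark objects belonging to $M_n$ by an index $n$, and write $Q_n=P_{n,W_n}$. The measures $EQ_n$ are tight, so the distributions of the random measures $Q_n$ are tight. The $W_n$ are tight by regularity. It suffices to prove the claim along a further subsequence of any given subsequence. By Prokhorov and Arzelà–Ascoli we may thus assume that:

- the $M_n$ share a causal order, which we label $1,\dots,d$;
- $\gamma_n$ converges locally uniformly to a positive continuous function $\gamma'$;
- $(W_n,Q_n)$ converges in distribution to some $(W',P')$.

Then $E(P'^{\otimes4})=E(P_W^{\otimes4})$, so $P'$ is distributed as $P_W$ by Proposition 11(b).

Let $G\ge0$ be a bounded continuous function of a probability measure, and let $\zeta:\mathbb R^d\to[0,1]$ be continuous with compact support. Then

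$$\int\zeta(w)G(P_{n,w})\,dw=E\frac{\zeta(W_n)G(Q_n)}{\gamma_n(W_n)}\to E\frac{\zeta(W')G(P')}{\gamma'(W')}.\tag{10}$$

We next show that no mass escapes to infinity. Given $r,\delta>0$, we choose $R_1,\dots,R_d$ successively so that, for all $n$ and $j$, the set

$$\{w:\ \Phi_n(w)\in[-r,r]^d,\ |w_l|\le R_l\text{ for }l<j,\ |w_j|>R_j\}$$

has Lebesgue measure at most $\delta$. To see that this is possible, integrate over $w_d,\dots,w_j$ and use (9). The measure is at most $(2r)^{d-j+1}$ times that of

$$\{w_{<j}:\ |w_l|\le R_l\text{ for }l<j,\ |c_{n,j}(w_{<j})|>R_j-r\}.$$

The variables $c_{n,j}(W_{n,<j})=\mu_j(Q_n)-W_{n,j}$ are tight. The densities of $W_{n,<j}$ are bounded away from zero on bounded sets, uniformly in $n$. So the last measure is uniformly small for large $R_j$. (For $j=1$, the constants $c_{n,1}$ are bounded and the set is empty for large $R_1$.)

Take $G=\psi\circ\mu$ in (10), where $\psi\ge0$ is continuous and supported in $[-r,r]^d$. If $\zeta=1$ on $\prod_j[-R_j,R_j]$, the left-hand side is within $d\delta\|\psi\|_\infty$ of $\int\psi(\Phi_n(w))\,dw=\int\psi$. Letting $\zeta\uparrow1$ and $\delta\downarrow0$ gives

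$$E\frac{\psi(\mu(P'))}{\gamma'(W')}=\int\psi .$$

So under the weight $1/\gamma'(W')$, the image measure of $\mu(P')$ is Lebesgue measure. Also, $P'=P_{\Phi^{-1}(\mu(P'))}$ almost surely, since the same holds for $P_W$. For general $G$, letting $\zeta\uparrow1$ in (10) therefore gives

$$\liminf_n\int G(P_{n,w})\,dw\ge\int G(P_{\Phi^{-1}(z)})\,dz=\int G(P_w)\,dw .$$

Fix $x$ and a continuous $h:\mathbb R\to[0,1]$. Apply this inequality to $G(Q)=\int\phi(x-x')h(y)\,Q(dx',dy)$, and again with $1-h$ in place of $h$. By Proposition 4, the two integrals add up to 1 in every model, so both converge. Taking $h(y)=(1+\cos sy)/2$ and $h(y)=(1+\sin sy)/2$ gives $k_{M_n}\to k_M$ pointwise. The claim follows by dominated convergence. ∎

*Proof of Theorem 12(ii).* For two distributions on $\mathbb R^{4(d+1)}$, let $\Delta$ be the distance between their characteristic functions in $L^2(\mathcal N(0,I))$. Convergence in $\Delta$ to a probability measure implies weak convergence, by Fourier inversion of smooth compactly supported test functions.

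Let $R_M$ be the distribution of four repetitions under the true model $M$, and let $\hat R_K$ be its empirical version. We have $E\Delta(\hat R_K,R_M)^2\le1/K$, and changing one environment changes $\Delta$ by at most $2/K$. McDiarmid's bounded differences inequality gives

$$P\big(\Delta(\hat R_K,R_M)\ge K^{-1/2}+t\big)\le e^{-Kt^2/2}.$$

So almost surely $\Delta(\hat R_K,R_M)<K^{-1/3}$ for all large $K$.

Define the *complexity* of a regular model as the least $L$ such that it is regular of order $L$ and has $\rho_i\ge1/L$ for each direct cause. Among the regular models $M'$ with $\Delta(\hat R_K,R_{M'})<K^{-1/3}$, take one of least complexity and return its direct causes. Break ties by a fixed ordering of the subsets of $[d]$, and return $\emptyset$ if there is no such model. The rule is measurable, since the existence of such a model with given complexity and given direct causes is an open condition on the data.

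Let $L_0$ be the complexity of $M$. Almost surely, the chosen models $M_K$ eventually have complexity at most $L_0$, and $\Delta(R_{M_K},R_M)\to0$. By Proposition 14, $\rho_i(M_K)\to\rho_i(M)$. All these numbers lie in $\{0\}\cup[1/L_0,\infty)$. So eventually $\rho_i(M_K)=0$ if and only if $\rho_i(M)=0$. ∎

## Appendix B Heavy-tailed shifts

Here we prove Proposition 13(iii) for $n$ repetitions. Put $L=2n+2$ and $N=2L+1$. Call a $2\pi$-periodic Borel set *rich* if it contains a $2\pi/N$-periodic Borel set of positive measure.

For every rich set $D$ there is a bounded $2\pi$-periodic function $\pi_D$ with the following properties: it is positive on $D$, it is zero elsewhere, it has mean $1/2$, and its Fourier coefficients of orders $1\le|k|\le L$ vanish.

To construct it, let $b$ be the indicator of the $2\pi/N$-periodic subset, scaled to have mean 1. Let $T$ be the Fourier partial sum of $1_D$ of degree $L$. The frequencies of $b$ are multiples of $N>2L$, so $bT$ and $1_D$ have the same coefficients for $|k|\le L$. For $0<\epsilon<1/\|T\|_\infty$ we can therefore take

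$$\pi_D:=\tfrac12\big(b(1-\epsilon T)+\epsilon1_D\big).$$

Let $f(x)=\sin^2(x)/(\pi x^2)$. This is a probability density with Fourier transform $(1-|t|/2)_+$. If $G$ is integrable and its Fourier transform vanishes outside $[-L,L]$, then its $2\pi$-periodization is a trigonometric polynomial of degree at most $L$. Hence

$$\int\pi_DG=\tfrac12\int G.\tag{11}$$

Suppose that $D$ and $D^c$ are both rich. Let $H$ have density $f$, and let $W$ have density $f\cdot(\pi_D+\pi_{D^c})$. The latter is positive almost everywhere and integrates to 1 by (11). Define

$$X:=H+W,\qquad Y:=1_D(X-H).$$

All repetitions share the response $1_D(W)$. The joint density of the covariate values $x_1,\dots,x_n$ together with response 1 is $\int\pi_DG$, where $G(w)=f(w)\prod_{r=1}^nf(x_r-w)$. For response 0 it is $\int\pi_{D^c}G$. The Fourier transform of $G$ vanishes outside $[-L,L]$, so both equal $\frac12\int G$ by (11). The data distribution thus doesn't depend on $D$.

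On the other hand, $\kappa(x,\{1\})=(f*1_D)(x)$. This is constant exactly when the Fourier coefficient of $1_D$ of order 1 vanishes. It vanishes for $D_0=\{w:\cos(Nw)>0\}$, and it doesn't vanish for

$$D_1=D_0\cup\Big(\big(\tfrac{\pi}{2N},\tfrac\pi N\big)+2\pi\mathbb Z\Big).$$

Both sets and their complements are rich. So $X$ is a direct cause for $D_1$ and not for $D_0$. ∎

## References

Angrist, J. D., Imbens, G. W., and Krueger, A. B. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics*, 14(1):57–67.

Bibaut, A., Kallus, N., and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. *arXiv:2406.14140*.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22(1):106–117.

D'Haultfœuille, X. (2011). On the completeness condition in nonparametric instrumental problems. *Econometric Theory*, 27(3):460–471.

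Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory*, 28(4):925–932.

Guo, S., Tóth, V., Schölkopf, B., and Huszár, F. (2023). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *Advances in Neural Information Processing Systems*, 36.

Hoderlein, S., Holzmann, H., Kasy, M., and Meister, A. (2017). Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies*, 84(2):964–968.

Hoffmann, A. G. (2021). *Causal Discovery from Interventional Data*. Bachelor's thesis, University of Copenhagen.

Holovchak, A., Saengkyongam, S., Meinshausen, N., and Shen, X. (2025). Distributional instrumental variable method. *arXiv:2502.07641*.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76(1):195–216.

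Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 77(5):1481–1512.

Kasy, M. (2014). Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies*, 81(4):1614–1636.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20(1):69–76.

Lewbel, A. (2007). Endogenous selection or treatment model estimation. *Journal of Econometrics*, 141(2):777–806.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101(1):219–228.

Peters, J., Bühlmann, P., and Meinshausen, N. (2016). Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 78(5):947–1012.

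Schennach, S. M., White, H., and Chalak, K. (2012). Local indirect least squares and average marginal effects in nonseparable structural systems. *Journal of Econometrics*, 166(2):282–302.

Schur, F., Pfister, N., Ding, P., Mukherjee, S., and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? *arXiv:2601.15254*.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5):2704–2733.
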